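\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\def\D{\mathcal D}
\def\X{\mathcal X}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\Bad{\mathrm{Bad}}
\def\Err{\mathrm{Err}}

\title{Necessary and Sufficient Conditions for Neighborhood Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood consistency asks a learner to reach the Bayes accuracy while being robust on regions that grow with the local separation of the classes. Bhattacharjee and Chaudhuri gave four conditions that suffice for a weight function to have this property when the regression function is continuous. We replace them with two conditions that are necessary and sufficient: the weights must concentrate on the nearest part of the support, and their Rademacher complexity must vanish. A rescaled form of the same conditions, together with ordinary consistency, characterizes the case without continuity. From this we obtain exact criteria for weighted nearest neighbors and for log-concave kernels. Without continuity, $k_n$-nearest neighbors fails for every choice of $k_n$, while the Gaussian kernel succeeds exactly when $h_n\to0$ and $\liminf h_n^2\log n>0$. Finally, we show that any consistent learner on a separable metric space can be made neighborhood consistent, with no assumption on the distribution.
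\end{abstract}

\section{Introduction}

A classifier is adversarially robust at an input if its prediction is constant on a prescribed region around that input. When every region is a ball of one fixed radius, robustness costs accuracy where the classes are close, and demands too little where they are far apart. Bhattacharjee and Chaudhuri \cite{BC21} therefore let the distribution determine the regions. The region of $x$ contains the points that are closer to $x$, by a factor $\kappa<1$, than to the part of the support with a different optimal label. A learner is \emph{neighborhood consistent} if, for every such $\kappa$, its robust accuracy tends to the Bayes accuracy.

Their main theorem concerns weight functions, a class that includes nearest neighbors and kernel classifiers. It gives four sufficient conditions, and its proof uses continuity of the regression function $\eta$. Three questions remain. Which weight functions are actually neighborhood consistent? What happens when $\eta$ is only measurable, as it may be in the classical theory of Stone \cite{Stone77}? And is there one learner that works for all distributions?

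In this work, we answer all three. Our approach is to compare three parts of a weighted vote at a query point. The \emph{signal} comes from the part of the support nearest to the query. The \emph{leakage} is the weight placed farther away. The \emph{noise} is what the vote would be under purely random labels. A weight function is robust if the signal dominates the other two uniformly on compact sets. We show that this is also necessary, by coupling random labels with the labels of a distribution designed to exploit any failure.

Our contributions are the following.
\begin{itemize}
\item For every marginal distribution on a proper metric space, we characterize the weight functions that are neighborhood consistent for all continuous $\eta$, and those that are so for all measurable $\eta$ (Theorem \ref{thm:main}). This contains the main theorem of \cite{BC21}, shows that one of its conditions is redundant, and covers rules that it does not. As in that theorem, we exclude distributions whose whole support strictly favors one label.
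\item We determine exactly which weighted nearest neighbor rules work for continuous $\eta$, and exactly which bandwidths work for a positive log-concave kernel (Corollaries \ref{cor:nn} and \ref{cor:logconcave}). The two families behave differently: kernels need no continuity, whereas $k_n$-nearest neighbors does (Theorem \ref{thm:knn}).
\item We give a learner that is neighborhood consistent for every distribution on a separable metric space. If the marginal has a density on $\R^d$, it attains the limiting value $\kappa=1$ (Theorem \ref{thm:universal}). No learner attains $\kappa=1$ for all distributions on $\R^2$ (Theorem \ref{thm:kappa}).
\end{itemize}
All of these results concern the large sample limit; we do not study rates. Proofs are in the appendix.

\section{Preliminaries}

Instances lie in a separable metric space $(\X,\rho)$, and labels lie in $\{\pm1\}$. We write $B(x,r)$ for the closed ball and set $\rho(z,\emptyset)=\infty$. The space is \textbf{proper} if its closed balls are compact, as in $\R^d$ with any norm. Logarithms are natural.

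A data distribution $\D=(\mu,\eta)$ consists of a Borel probability measure $\mu$, whose support we call $\Sigma$, and a Borel function $\eta:\Sigma\to[0,1]$ giving the probability of the label $+1$. For $s\in\{\pm1\}$ put
\[
m=2\eta-1,\qquad \mu^s=\{x\in\Sigma: s\,m(x)>0\}.
\]
The accuracy of a classifier $f$ is $A(f)=\Pr_{(x,y)\sim\D}[f(x)=y]$, and $A^*$ is the Bayes accuracy. A learner maps $S=((x_i,y_i))_{i\le n}\sim\D^n$ to a classifier $f_n$. It is \textbf{consistent} for $\D$ if $A(f_n)\to A^*$ in probability. Learners are jointly Borel in the sample and the query, and as usual we take the measurability of suprema over queries for granted.

\paragraph{Non-parametric classifiers.}
A \textbf{weight function} $W$ uses $x_1,\dots,x_n$, but not their labels, to build functions $w_i:\X\to[0,1]$ with $\sum_iw_i(z)=1$. It predicts $+1$ at $z$ if $\sum_iw_i(z)y_i>0$, and $-1$ otherwise. We consider two families, both on Euclidean $\R^d$.

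A \textbf{weighted nearest neighbor rule} is given by numbers $v_{n,1}\ge\dots\ge v_{n,n}\ge0$ with sum $1$. The $j$th nearest neighbor of the query gets weight $v_{n,j}$, with ties broken by index. Taking $v_{n,j}=1/k_n$ for $j\le k_n$ gives $k_n$-nearest neighbors.

A \textbf{kernel classifier} is given by a non-increasing $K:[0,\infty)\to(0,\infty)$ and bandwidths $h_n>0$. Its weights are proportional to $K(\rho(z,x_i)/h_n)$.

\section{Neighborhood Consistency}

We recall the framework of \cite{BC21}. Let $b_s(z)=\rho(z,\Sigma\setminus\mu^s)$ be the distance from $z$ to the part of the support that does not strictly favor $s$.

\begin{defn}
Let $0<\kappa\le1$. The \textbf{robustness region} of $x\in\mu^s$ is
\[
V_x^\kappa=\{x\}\cup\{z:\rho(x,z)<\kappa\, b_s(z)\}.
\]
If $\eta(x)=\frac12$, then $V_x^\kappa=\{x\}$. The \textbf{astuteness} of $f$ is
$A_\kappa(f)=\Pr_{(x,y)\sim\D}[f=y\text{ on }V_x^\kappa]$. A learner is \textbf{neighborhood consistent} for $\D$ if $A_\kappa(f_n)\to A^*$ in probability for every $\kappa<1$.
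\end{defn}

We call $\D$ \textbf{non-degenerate} if $\mu^+\ne\Sigma$ and $\mu^-\ne\Sigma$. For a degenerate distribution every region is the whole space.

The earlier result uses two further notions. The probability radius is $r_p(z)=\inf\{r:\mu(B(z,r))\ge p\}$ for $0<p<1$. The splitting number $T(W,S)$ counts the sets $\{i:\rho(z,x_i)\le\alpha,\ w_i(z)\ge\beta\}$ as $z,\alpha,\beta$ vary. The proof in \cite{BC21} uses that $\eta$ is continuous and that the regions are bounded, so we make both assumptions explicit.

\begin{thm}[{\cite[Theorem 11]{BC21}}]\label{thm:old}
Let $\D$ be a non-degenerate distribution on $\R^d$ with continuous $\eta$. A weight function $W$ is neighborhood consistent for $\D$ if, for some positive integers $t_n$:
\begin{enumerate}
\item $W$ is consistent for $\D$;
\item $\E\sup_{z\in\R^d}\sum_iw_i(z)\one[\rho(z,x_i)>r_p(z)]\to0$ for every $0<p<1$;
\item $\E[t_n\sup_{z\in\R^d}\max_iw_i(z)]\to0$;
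\item $\E[\log T(W,S)]/t_n\to0$.
\end{enumerate}
\end{thm}

\section{Neighborhood Consistent Weight Functions}

The four conditions above hold for $k_n$-nearest neighbors when $k_n/n\to0$ and $k_n/\log n\to\infty$ \cite{BC21}. Since ordinary consistency of this rule needs no continuity, one might expect the same here. Our first result shows otherwise.

\begin{thm}\label{thm:knn}
Let $\mu$ be uniform on $[0,1]\subset\R$. For every sequence $(k_n)$ there is a Borel $\eta$ such that $(\mu,\eta)$ is non-degenerate and $k_n$-nearest neighbors is not neighborhood consistent for it.
\end{thm}

So continuity cannot be removed from Theorem \ref{thm:old}. Without it, $|m|$ can be arbitrarily small near a point deep inside $\mu^+$, and one error there spoils the regions of a set of positive measure. A general criterion has to compare the errors of a vote with the strength of its signal.

\subsection{Leakage and Noise}

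Let $r_0(z)=\rho(z,\Sigma)$. We call a Borel function $\varphi:\Sigma\to(0,1]$ a \textbf{signal profile}; it plays the role of $|m|$.

\begin{defn}
For a weight function $W$, a signal profile $\varphi$ and $\epsilon>0$, let
\[
M_\varphi(z)=\sum_iw_i(z)\varphi(x_i),\qquad
\Lambda_\epsilon(z)=\sum_iw_i(z)\one[\rho(z,x_i)>r_0(z)+\epsilon].
\]
The \textbf{leakage} and the \textbf{noise} of $W$ on a set $C\subset\X$ are
\[
L_n(C,\epsilon,\varphi)=\sup_{z\in C}\frac{\Lambda_\epsilon(z)}{M_\varphi(z)},\qquad
R_n(C,\varphi)=\E_\sigma\sup_{z\in C}\frac{|\sum_i\sigma_iw_i(z)|}{M_\varphi(z)},
\]
where $\sigma_1,\dots,\sigma_n$ are independent uniform signs.
\end{defn}

Both are functions of $x_1,\dots,x_n$, so their laws do not involve $\eta$. For $\varphi\equiv1$ the denominators equal $1$, and $R_n$ is the Rademacher complexity of the weight vectors.

A point that is equidistant from the whole support can never be strictly closer to one part of it than to another. We therefore impose conditions only on the open set
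\[
\Omega=\{z\in\X:\rho(z,\cdot)\text{ is not constant on }\Sigma\}.
\]
In Euclidean space, $\Omega=\R^d$ unless $\Sigma$ lies on a sphere.

\subsection{Necessary and Sufficient Conditions}

The following is our main result.

\begin{thm}\label{thm:main}
Let $\mu$ be a probability measure on a proper metric space, and let $W$ be a weight function. For a signal profile $\varphi$, consider the conditions
\begin{itemize}
\item[$(L_\varphi)$] $L_n(C,\epsilon,\varphi)\to0$ in probability, for every compact $C\subset\Omega$ and every $\epsilon>0$;
\item[$(R_\varphi)$] $R_n(C,\varphi)\to0$ in probability, for every compact $C\subset\Omega$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] $W$ is neighborhood consistent for every non-degenerate $(\mu,\eta)$ with continuous $\eta$ if and only if $(L_1)$ and $(R_1)$ hold.
\item[(b)] $W$ is neighborhood consistent for every non-degenerate $(\mu,\eta)$ if and only if it is consistent for all of them and $(L_\varphi)$ and $(R_\varphi)$ hold for every signal profile $\varphi$.
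\end{itemize}
\end{thm}

\textbf{Remarks:} Part (a) contains Theorem \ref{thm:old}. Condition 2 there implies $(L_1)$, and conditions 3 and 4 imply $(R_1)$; see Appendix \ref{app:split}. In particular, condition 1 follows from the other three.

The containment is strict. Consider the rule that puts weight $1/\sqrt{\log n}$ on the nearest neighbor and spreads the remaining weight evenly over the $\lceil\sqrt n\rceil$ nearest neighbors. It satisfies $(L_1)$ and $(R_1)$ by Corollary \ref{cor:nn} below. For non-atomic $\mu$ its splitting number is at least $n$. Condition 4 then needs $t_n\gg\log n$, while condition 3 needs $t_n\ll\sqrt{\log n}$.

The restriction to compact sets also matters. Far from the data, a Gaussian kernel can put nearly all of its weight on one point, so condition 3 fails as written. The kernel analysis in \cite{BC21} avoids this by assuming that all regions lie in one compact set. We need no such assumption.

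\subsection{Nearest Neighbors and Kernel Classifiers}

For the standard rules, the two conditions can be evaluated exactly.

\begin{cor}\label{cor:nn}
A weighted nearest neighbor rule is neighborhood consistent for all non-degenerate distributions on $\R^d$ with continuous $\eta$ if and only if
\[
\sum_{j>pn}v_{n,j}\to0\ \text{ for every }p>0,\qquad\text{and}\qquad\sum_{j\le\log n}v_{n,j}\to0.
\]
\end{cor}

For uniform weights this is the criterion $k_n/n\to0$, $k_n/\log n\to\infty$ of \cite{BC21}. For kernels, what matters is how much the kernel drops over a short distance. Define
\[
Q_n(D,r)=\sup_{0\le t\le D}\frac{K(t/h_n)}{K((t+r)/h_n)},
\]
and consider the condition
\begin{equation}\label{eq:K}
\frac{K((t+r)/h_n)}{K(t/h_n)}\to0\qquad\text{for all }t,r>0.
\end{equation}

\begin{cor}\label{cor:kern}
Let $W$ be a kernel classifier on $\R^d$.
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:K} holds, and that for every $D>0$ some $r>0$ has $Q_n(D,r)=o(n/\log n)$. Then $W$ is neighborhood consistent for all non-degenerate distributions with continuous $\eta$.
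\item[(ii)] Suppose that $W$ is neighborhood consistent for all such distributions of compact support. Then \eqref{eq:K} holds, and for every $D>0$ some $r>0$ has $Q_n(D,r)=O(n)$.
\end{itemize}
\end{cor}

Since $Q_n(D,r)\le K(0)/K((D+r)/h_n)$, part (i) contains the kernel result of \cite{BC21}. Part (ii) rules out the kernel $1/(1+t^2)$ at every bandwidth, because the ratio in \eqref{eq:K} is at least $t^2/(t+r)^2$. The failure of this kernel was observed experimentally in \cite{BC21}.

For arbitrary $K$ the two parts differ by about a logarithmic factor. For log-concave kernels the gap closes, and continuity of $\eta$ becomes irrelevant.

\begin{cor}\label{cor:logconcave}
Let $W$ be a kernel classifier on $\R^d$ with $K$ log-concave and non-constant. The following are equivalent.
\begin{enumerate}
\item $W$ is neighborhood consistent for all non-degenerate distributions.
\item $W$ is neighborhood consistent for all non-degenerate distributions with compact support and continuous $\eta$.
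\item $h_n\to0$, and for every $t>0$ there is $c<\infty$ with $K(t/h_n)\ge n^{-c}$ for all large $n$.
\end{enumerate}
For $K(t)=\exp(-t^a)$ with $a\ge1$, condition 3 says that $h_n\to0$ and $\liminf_n h_n^a\log n>0$.
\end{cor}

For these kernels, the sufficient condition in \cite{BC21} requires $h_n^a\log n\to\infty$, together with continuity and compactness. The corollary removes both assumptions and locates the threshold. It also shows that every polynomially decreasing bandwidth fails on some distribution.

\section{Beyond Weight Functions}

If a learner may use the labels more freely, properness and non-degeneracy can be dropped as well. The idea is to estimate the distance to each class from above, and to overrule a given classifier wherever the two estimates clearly differ. The estimates come from balls with a statistically significant label bias, a device we take from the adaptive nearest neighbor rule of \cite{BDFM19}.

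\begin{defn}\label{def:wrapper}
The \textbf{robust version} of a learner is defined as follows. Take three disjoint subsamples $S_1,S_2,S_3$ of size $\ell=\lfloor n/3\rfloor$. Put $\Gamma=\{1,\frac12,\dots,\frac1\ell\}$ and $\lambda=\sqrt{10\log\ell/\ell}$.
\begin{enumerate}
\item Run the learner on $S_1$ to get a classifier $f$.
\item For an instance $c$ of $S_1$, $r\in\Gamma$ and $s\in\{\pm1\}$, call $(c,r,s)$ certified if
\[
\frac1\ell\sum_{(x,y)\in S_2}s\,y\,\one[\rho(x,c)\le r,\ f(x)=s]>\lambda.
\]
Let $u_s(z)=\min\{\rho(z,c)+r:(c,r,s)\text{ is certified}\}$, with $\min\emptyset=\infty$.
\item For $\tau\in\Gamma$, let $f_\tau(z)=s$ if $u_s(z)+\tau<u_{-s}(z)$. If neither sign satisfies this, let $f_\tau(z)=f(z)$.
\item Let $\hat A$ be the accuracy on $S_3$. Output $f_{\hat\tau}$, where $\hat\tau$ is the least $\tau\in\Gamma$ with $\hat A(f_\tau)\ge\hat A(f)-\tau$. (The value $\tau=1$ always qualifies.)
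\end{enumerate}
\end{defn}

\begin{thm}\label{thm:universal}
Let $\D$ be any distribution on a separable metric space. If a learner is consistent for $\D$, then its robust version is neighborhood consistent for $\D$. If moreover $\X$ is $\R^d$ with a norm and $\mu$ has a Lebesgue density, then $A_1(f_{\hat\tau})\to A^*$ in probability.
\end{thm}

The OptiNet learner is consistent for every distribution on every separable metric space \cite{HKSW21}. Its robust version is therefore neighborhood consistent in the same generality. The second assertion reaches the full regions $V_x^1$, which neighborhood consistency only approximates. Some assumption on $\mu$ is needed for this.

\begin{thm}\label{thm:kappa}
For every learner on Euclidean $\R^2$ there is a distribution with noiseless labels and disjoint compact classes such that, for every $n$, almost surely $A_1(f_n)\le\frac12$.
\end{thm}

\section{Related Work}

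The closest work is \cite{BC21}, from which we take the framework. We also adapt two of its arguments: splitting a weighted vote along the level sets of the weights (Lemma \ref{lem:split}), and finding an atypical block of consecutive labels (Corollary \ref{cor:nn}). Chowdhury and Urner \cite{CU21} independently proposed a locally adaptive robust loss. They show that an associated data augmentation preserves the consistency of $1$-nearest neighbor under deterministic labels. Neither paper characterizes the weight functions that are adaptively robust.

For a fixed robustness radius, nearest neighbors are analyzed in \cite{WJC18}, and sufficient conditions for weight functions are given in \cite{BC20}. Zhang, Peng and Yang \cite{ZPY26} recently obtained minimax rates for a common attack radius under smoothness, margin and density assumptions. Our regions depend on the distribution and can extend far outside its support, and we make no such assumptions.

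Stone \cite{Stone77} characterized the probability weights that give consistent regression estimates at a random query. Theorem \ref{thm:main} is a counterpart for adversarial queries. Uniform consistency of nearest neighbor and kernel regression is classical \cite{Devroye78,EM05}, but those results concern queries in the support, and for kernels they assume a density. The use of random signs to characterize uniform laws of large numbers comes from empirical process theory \cite{GZ84}. Here necessity has to be extracted from the sign of the vote alone, which is the purpose of our coupling.

\appendix

\section{Standard Results Used}

Besides Hoeffding's inequality and the Lebesgue density theorem, we use the following facts. The $\sigma_i$ are independent uniform signs.

\begin{itemize}
\item[(F1)] \emph{Symmetrization.} If $a_i$ are vectors in a normed space and $y_i\in\{\pm1\}$ are independent, then $\E\|\sum_i(y_i-\E y_i)a_i\|\le2\E\|\sum_i\sigma_ia_i\|$.
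\item[(F2)] The variable $Z=\|\sum_i\sigma_ia_i\|$ satisfies $\E Z^2\le2(\E Z)^2$ \cite{LO94}. By the Paley--Zygmund inequality, $\Pr[Z\ge\E Z/2]\ge1/8$. By Jensen's inequality, $\E Z\ge\max_i\|a_i\|$.
\item[(F3)] For any family of at most $T$ non-empty index sets, $\E\max_I|\sum_{i\in I}\sigma_i|/\sqrt{|I|}\le\sqrt{2\log(2T)}$.
\item[(F4)] Euclidean balls in $\R^d$ cut at most $(n+1)^{d+2}$ subsets out of $n$ points \cite[Chapter 13]{DGL96}.
\item[(F5)] \cite[Theorem 10.1]{DGL96}. Let $k:\R^d\to[0,\infty)$. Suppose that for some $r>0$, $k$ is bounded away from zero on $B(0,r)$ and $\int\sup_{y\in B(x,r)}k(y)\,dx<\infty$. If $h_n\to0$ and $nh_n^d\to\infty$, then the rule with weights proportional to $k((z-x_i)/h_n)$ is consistent for every distribution.
\end{itemize}

\section{Proofs}

\paragraph{Notation.} ``With high probability'' means with probability tending to $1$. For a classifier $f$, let
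\[
\Err(f)=\bigcup_s\{x\in\mu^s:f(x)\ne s\},\qquad
\Bad_\kappa(f)=\bigcup_s\{x\in\mu^s:f(z)\ne s\text{ for some }z\in V_x^\kappa\},
\]
and $e(f)=A^*-A(f)=\int_{\Err(f)}|m|\,d\mu$. The functions $r_0$ and $b_s$ are $1$-Lipschitz when finite. In examples we identify $\R$ with the first coordinate axis of $\R^d$.

\subsection{Proof of Theorem \ref{thm:main}}

We first reduce neighborhood consistency to correctness on compact sets. The next lemma holds in any separable metric space.

\begin{lem}\label{lem:basic}
Let $0<\kappa\le1$.
\begin{enumerate}
\item $\int_{\Bad_\kappa(f)}|m|\,d\mu\le A^*-A_\kappa(f)\le\mu(\Bad_\kappa(f))$.
\item If $e(f_n)\to0$ in probability, then $\mu(\Err(f_n))\to0$ in probability.
\item If $x\in\mu^s$ and $b_s(x)=0$, then $V_x^\kappa=\{x\}$.
\item If $\kappa<1$, $x\in\mu^s$, $0<b_s(x)<\infty$ and $z\in V_x^\kappa$, then
\[
b_s(z)-\rho(x,z)\ge\frac{(1-\kappa)b_s(x)}2,\qquad\rho(x,z)\le\frac{b_s(x)}{1-\kappa}.
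\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Points with $m(x)=0$ contribute nothing to $A^*-A_\kappa(f)$. A point $x\in\mu^s$ contributes $0$ if $f=s$ on $V_x^\kappa$, it contributes $|m(x)|$ if $f=-s$ on $V_x^\kappa$, and otherwise it contributes $(1+|m(x)|)/2$.

(2) For $t>0$ we have $\mu(\Err(f_n))\le\mu(0<|m|<t)+e(f_n)/t$. The first term tends to $0$ with $t$.

(3) Here $b_s(z)\le\rho(x,z)$ for all $z$.

(4) We have $b_s(x)\le b_s(z)+\rho(x,z)\le2b_s(z)$ and $b_s(z)-\rho(x,z)\ge(1-\kappa)b_s(z)$, which give the first bound. The second follows from $\rho(x,z)\le\kappa(b_s(x)+\rho(x,z))$.
\end{proof}

For the rest of this subsection $\X$ is proper. For non-degenerate $\D$, define the open sets
\[
G_s=\{z:r_0(z)<b_s(z)\}.
\]
Since $b_s$ is finite, $G_s\subset\Omega$.

\begin{lem}\label{lem:reduction}
A learner is neighborhood consistent for a non-degenerate $\D$ if and only if it is consistent for $\D$ and
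\begin{equation}\label{eq:compact}
\Pr[f_n=s\text{ on }C]\to1\qquad\text{for each $s$ and each compact }C\subset G_s.
\end{equation}
If $\eta$ is continuous, then \eqref{eq:compact} alone implies neighborhood consistency.
\end{lem}

\begin{proof}
Suppose that the learner is neighborhood consistent. It is consistent because $A\ge A_\kappa$. Let $z_0\in G_s$, and let $p$ be a nearest point of $\Sigma$ to $z_0$. Choose $r>0$ and $\kappa<1$ with $r_0(z_0)+2r<\kappa(b_s(z_0)-r)$. For $x\in B(p,r)\cap\Sigma$ and $z\in B(z_0,r)$ we then have $\rho(x,z)<\kappa b_s(z)$. This forces $x\in\mu^s$ and $z\in V_x^\kappa$. So if $f_n\ne s$ somewhere on $B(z_0,r)$, Lemma \ref{lem:basic}(1) gives
\[
A^*-A_\kappa(f_n)\ge\int_{B(p,r)}|m|\,d\mu>0.
\]
The integral does not depend on $n$, so this event has probability tending to $0$. Finitely many such balls cover $C$, which proves \eqref{eq:compact}.

Conversely, assume \eqref{eq:compact}. Fix $\kappa<1$ and $o\in\X$, and let
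\[
E_{s,j}=\{x\in\mu^s:\rho(x,o)\le j,\ b_s(x)\ge1/j\}.
\]
By Lemma \ref{lem:basic}(4), the regions of all $x\in E_{s,j}$ lie in one bounded subset of the closed set $\{b_s-r_0\ge(1-\kappa)/(2j)\}$. They therefore lie in a compact subset of $G_s$. By \eqref{eq:compact} and Lemma \ref{lem:basic}(3), with high probability
\[
\mu(\Bad_\kappa(f_n))\le\sum_s\mu\big(\{x\in\mu^s:b_s(x)>0\}\setminus E_{s,j}\big)+\mu(\Err(f_n)),
\]
where the last term accounts for the points $x\in\mu^s$ with $b_s(x)=0$. The sum tends to $0$ as $j\to\infty$. For a consistent learner, the last term tends to $0$ in probability by Lemma \ref{lem:basic}(2). If $\eta$ is continuous, then $\Sigma\setminus\mu^s$ is closed, so $b_s>0$ on $\mu^s$ and the last term can be omitted. Lemma \ref{lem:basic}(1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, sufficiency]
By Lemma \ref{lem:reduction}, in both parts it is enough to prove \eqref{eq:compact}. Let $C\subset G_s$ be compact and non-empty. Put
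\[
\epsilon=\tfrac12\min_C(b_s-r_0)>0,\qquad
H=\{x\in\Sigma:\rho(z,x)\le r_0(z)+\epsilon\text{ for some }z\in C\}.
\]
Then $H$ is a compact subset of $\mu^s$. In part (b), let $\varphi=|m|$ on $H$ and $\varphi=1$ elsewhere. In part (a), let $\varphi$ be the constant $\min_H|m|$, which is positive by continuity. For a constant profile the two conditions are equivalent to $(L_1)$ and $(R_1)$. So $(L_\varphi)$ and $(R_\varphi)$ hold in both parts.

We have $sm\ge\varphi$ on $H$ and $sm\ge\varphi-2$ elsewhere. For $z\in C$, every $x_i\notin H$ is counted in $\Lambda_\epsilon(z)$. Hence $s\sum_iw_i(z)m(x_i)\ge M_\varphi(z)-2\Lambda_\epsilon(z)$, and
\[
s\sum_iw_i(z)y_i\ge M_\varphi(z)\big(1-2L_n(C,\epsilon,\varphi)-Z_n\big),\qquad
Z_n=\sup_{z\in C}\frac{|\sum_iw_i(z)(y_i-m(x_i))|}{M_\varphi(z)}.
\]
Condition on the instances, and apply (F1) to the functions $w_i/M_\varphi$ in the supremum norm on $C$. They are bounded because $M_\varphi\ge\min_i\varphi(x_i)>0$. With Markov's inequality this gives
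\[
\Pr[Z_n\ge\tfrac12]\le\E\min\{1,4R_n(C,\varphi)\}\to0.
\]
Also $L_n(C,\epsilon,\varphi)<\frac14$ with high probability. So with high probability the vote has strict sign $s$ throughout $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, necessity]
Consistency in (b) follows from Lemma \ref{lem:reduction}. Fix a signal profile $\varphi$, with $\varphi\equiv1$ in part (a), and fix $\epsilon>0$. Both $L_n$ and $R_n$ are monotone and subadditive in the set $C$. By compactness it is enough to find, around each $z_0\in\Omega$, a ball of positive radius on which both tend to $0$ in probability.

\emph{Step 1: a family of test distributions.} Put $D=r_0(z_0)$. Since $z_0\in\Omega$, we can choose $0<r\le\epsilon/6$ so that the outer set
\[
O=\{x\in\Sigma:\rho(z_0,x)\ge D+4r\}
\]
is non-empty. Let $C=B(z_0,r)$. Take a continuous $\chi:\Sigma\to[0,1]$ that equals $1$ on $\Sigma\cap B(z_0,D+3r)$ and $0$ on $O$. For $0<\delta<1$, define $\eta_\delta$ by
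\[
2\eta_\delta-1=\delta\chi\varphi-(1-\chi).
\]
Then $\eta_\delta\le(1+\delta\varphi)/2$ everywhere, $\eta_\delta=0$ on $O$, and $\eta_\delta>\frac12$ on $\Sigma\cap B(z_0,D+3r)$. So $(\mu,\eta_\delta)$ is non-degenerate, and $\eta_\delta$ is continuous in part (a). For $z\in C$ we have $r_0(z)\le D+r$ and $b_+(z)\ge D+2r$. Thus $C\subset G_+$, and Lemma \ref{lem:reduction} gives
\[
\pi_n(\delta):=\Pr_{S\sim(\mu,\eta_\delta)^n}[f_n(z)=-1\text{ for some }z\in C]\to0.
\]

\emph{Step 2: coupling with random signs.} Let $U_i$ be uniform on $[0,1]$, independent of each other and of the instances. Let $y_i=+1$ exactly when $U_i<\eta_\delta(x_i)$, let $\sigma_i=+1$ exactly when $U_i<\frac12$, and let
\[
\xi_i=\one\big[\tfrac12\le U_i<\tfrac12(1+\delta\varphi(x_i))\big].
\]
Then $y_i\le\sigma_i+2\xi_i$. Given all instances and all $\sigma_j$, the mean of $\xi_i$ is at most $\delta\varphi(x_i)$. Write
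\[
P(z)=\sum_{i:x_i\in O}w_i(z),\qquad N(z)=\sum_{i:x_i\notin O}\sigma_iw_i(z).
\]
Since $y_i=-1$ when $x_i\in O$,
\begin{equation}\label{eq:coupling}
\sum_iw_i(z)y_i\le-P(z)+N(z)+2\sum_iw_i(z)\xi_i.
\end{equation}
Condition on the instances and on $\sigma$. Suppose that some $z\in C$ has $P(z)-N(z)>4\delta M_\varphi(z)$, and fix such a $z$. By Markov's inequality, $\sum_iw_i(z)\xi_i\le2\delta M_\varphi(z)$ with conditional probability at least $\frac12$. In that case the right side of \eqref{eq:coupling} is negative, so $f_n(z)=-1$. Therefore
\[
\Pr[P(z)-N(z)>4\delta M_\varphi(z)\text{ for some }z\in C]\le2\pi_n(\delta).
\]
Since $\sigma$ and $-\sigma$ have the same law, the same bound holds for $P+N$. Hence
\[
\Theta_n=\sup_{z\in C}\frac{P(z)+|N(z)|}{M_\varphi(z)}
\]
satisfies $\Pr[\Theta_n>4\delta]\le4\pi_n(\delta)\to0$. The law of $\Theta_n$ does not depend on $\delta$, so $\Theta_n\to0$ in probability.

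\emph{Step 3: the two conditions.} If $z\in C$, $x\in\Sigma$ and $\rho(z,x)>r_0(z)+\epsilon$, then $\rho(z_0,x)>D-2r+\epsilon\ge D+4r$. So $\Lambda_\epsilon\le P$ on $C$, and $L_n(C,\epsilon,\varphi)\le\Theta_n$.

Finally, $|\sum_i\sigma_iw_i(z)|\le P(z)+|N(z)|$. By (F2), given the instances, $\Theta_n\ge R_n(C,\varphi)/2$ with probability at least $\frac18$. Thus for every $t>0$,
\[
\Pr[R_n(C,\varphi)>t]\le8\Pr[\Theta_n>t/2]\to0.\qedhere
\]
\end{proof}

\subsection{Recovering Theorem \ref{thm:old}}\label{app:split}

The next two lemmas will also be used for the corollaries.

\begin{lem}\label{lem:mass}
Let $\X$ be proper, $C$ compact, $r>0$, and $\varphi$ a signal profile. Write $B_z=B(z,r_0(z)+r)$. There is $c\in(0,1)$ such that $\mu(B_z)\ge c$ for all $z\in C$ and, with high probability,
\[
\sum_{i:x_i\in B_z}\varphi(x_i)\ge cn\qquad\text{for all }z\in C.
\]
\end{lem}

\begin{proof}
The nearest points in $\Sigma$ of the points of $C$ lie in a compact subset of $\Sigma$. Let $F$ be a finite $r/2$-net of that subset. Each $B_z$ contains the ball of radius $r$ around a nearest point of $z$, so it contains $B(x,r/2)$ for some $x\in F$. Take $c=\frac12\min_{x\in F}\int_{B(x,r/2)}\varphi\,d\mu>0$, and apply the law of large numbers to these finitely many balls.
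\end{proof}

\begin{lem}\label{lem:split}
Fix the instances, and suppose that there are at most $T$ level sets $I(z,\beta)=\{i:w_i(z)\ge\beta\}$. Let $w_{(1)}(z)\ge w_{(2)}(z)\ge\cdots$ be the sorted weights, padded with zeros. For every integer $J\ge1$ and every signal profile $\varphi$,
\begin{align}
R_n(C,1)&\le\sup_{z\in C}\sum_{j\le J}w_{(j)}(z)+\sqrt{2\log(2T)/J},\label{eq:split1}\\
R_n(C,\varphi)&\le\sqrt{2n\log(2T)}\;\sup_{z\in C}\frac{w_{(1)}(z)}{M_\varphi(z)}.\label{eq:split2}
\end{align}
\end{lem}

\begin{proof}
Write $\sigma(I)=\sum_{i\in I}\sigma_i$, and let $Z$ be the maximum of $|\sigma(I)|/\sqrt{|I|}$ over the non-empty level sets. By (F3), $\E_\sigma Z\le\sqrt{2\log(2T)}$. We have
\[
\sum_i\sigma_iw_i(z)=\int_0^{w_{(1)}(z)}\sigma(I(z,\beta))\,d\beta.
\]
The bound $|\sigma(I)|\le Z\sqrt n$ gives \eqref{eq:split2}. Treating $|I|\le J$ and $|I|>J$ separately, we also get
\[
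|\sigma(I)|\le\min(|I|,J)+Z|I|/\sqrt J.
\]
The integral of $\min(|I(z,\beta)|,J)$ over $\beta$ is $\sum_{j\le J}w_{(j)}(z)$, and the integral of $|I(z,\beta)|$ is $1$. This gives \eqref{eq:split1}.
\end{proof}

Now assume conditions 2--4 of Theorem \ref{thm:old}. Given a compact $C$ and $\epsilon>0$, Lemma \ref{lem:mass} provides $p\in(0,1)$ with $r_p\le r_0+\epsilon$ on $C$. So condition 2 implies $(L_1)$. The level sets are among the sets counted by $T(W,S)$, and $T(W,S)\ge2$ because the empty and full sets are counted. Taking $J=t_n$ in \eqref{eq:split1},
\[
R_n(C,1)\le t_n\sup_z\max_iw_i(z)+2\sqrt{\log T(W,S)/t_n}.
\]
So conditions 3 and 4 imply $(R_1)$.

\subsection{Proof of Corollary \ref{cor:nn}}

By Theorem \ref{thm:main}(a), we must show that the two stated limits hold if and only if $(L_1)$ and $(R_1)$ hold for every $\mu$. Put $\ell=\lfloor\log n\rfloor$ and $v(J)=\sum_{j\le J}v_{n,j}$. By monotonicity, $v(aJ)\le a\,v(J)$ for positive integers $a$ and $J$.

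\emph{Sufficiency.} By Lemma \ref{lem:mass}, there is $c>0$ such that $L_n(C,\epsilon,1)\le\sum_{j>cn}v_{n,j}$ with high probability. This gives $(L_1)$.

A non-empty level set consists of the first $j$ neighbors of some $z$. It therefore has the form $\{i:\rho(z,x_i)<t\}\cup\{i\le i_0:\rho(z,x_i)\le t\}$, and (F4) gives $\log T=O(\log n)$. With $J=a\ell$, inequality \eqref{eq:split1} yields $R_n(C,1)\le a\,v(\ell)+c_d/\sqrt a$, where $c_d$ depends only on $d$. Letting $n\to\infty$ and then $a\to\infty$ gives $(R_1)$.

\emph{Necessity.} Let $\mu$ be uniform on $C=[0,1]$, so that $\Omega=\R^d$. With high probability at most $pn$ instances lie in $[0,p/2]$, and then $\Lambda_{p/2}(0)\ge\sum_{j>pn}v_{n,j}$. So $(L_1)$ gives the first limit.

For the second, put $k=\lceil\ell/2\rceil$. Sort the instances, which are almost surely distinct, and form $q=\lfloor n/k\rfloor$ disjoint blocks of $k$ consecutive points. Let $z_b$ be the midpoint of the two extreme points of block $b$. The $k$ nearest neighbors of $z_b$ are exactly the points of that block.

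Let $\sigma^*$ be obtained from $\sigma$ by setting all signs in a uniformly random block $b$ to $+1$. Then $\E\sum_i\sigma_i^*w_i(z_b)=v(k)$. The law of $\sigma^*$ has density $G/\E G$ with respect to the law of $\sigma$, where $G$ counts the blocks whose signs are all positive. Under $\sigma$, the count $G$ is binomial with mean $q2^{-k}$, so $\E|G/\E G-1|\le(2^k/q)^{1/2}$. Since $\sup_{z\in C}|\sum_i\sigma_iw_i(z)|$ takes values in $[0,1]$,
\[
R_n(C,1)\ge v(k)-(2^k/q)^{1/2}.
\]
As $2^k\le2\sqrt n$, the last term tends to $0$. So $(R_1)$ forces $v(\ell)\le2v(k)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:knn}}

Suppose that no such $\eta$ exists. By Theorem \ref{thm:main}(b), $(L_\varphi)$ and $(R_\varphi)$ hold for every $\varphi$. As in the preceding proof, $(L_1)$ gives $\sum_{j>pn}v_{n,j}\to0$ for every $p>0$, so $k_n/n\to0$.

Put $a_n=\sqrt{k_n/n}$. Define $\varphi(0)=1$ and, for $x>0$,
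\[
\varphi(x)=1/\max\{n:n=1\text{ or }a_n\ge x\}.
\]
Since $a_n\to0$, this is a signal profile, and $\varphi\le1/n$ on $(0,a_n]$. The $k_n$th smallest instance has mean $k_n/(n+1)$, so it is at most $a_n$ with probability at least $1-a_n$. On that event, almost surely $M_\varphi(0)\le1/n$. By (F2), $\E_\sigma|\sum_i\sigma_iw_i(0)|\ge1/k_n\ge1/n$. So $R_n(\{0\},\varphi)\ge1$ with high probability, which contradicts $(R_\varphi)$. \qed

\subsection{Proofs of Corollaries \ref{cor:kern} and \ref{cor:logconcave}}

Write $K_n(t)=K(t/h_n)$.

\begin{lem}\label{lem:kern}
Let $\mu$ be any probability measure on $\R^d$.
\begin{enumerate}
\item Condition \eqref{eq:K} implies $(L_\varphi)$ for every $\varphi$.
\item If for every $D>0$ some $r>0$ has $Q_n(D,r)=o(n/\log n)$, then $(R_1)$ holds.
\item If for every $D>0$ some $r>0$ has $Q_n(D,r)=o(\sqrt{n/\log n})$, then $(R_\varphi)$ holds for every $\varphi$.
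\end{enumerate}
\end{lem}

\begin{proof}
Fix a compact $C$, a profile $\varphi$, and $D>\max_Cr_0$. By Lemma \ref{lem:mass}, for each $r>0$ there is $c>0$ such that with high probability
\begin{equation}\label{eq:denominator}
\sum_iK_n(\rho(z,x_i))\varphi(x_i)\ge cnK_n(r_0(z)+r)\qquad\text{for all }z\in C.
\end{equation}
Taking $r=\epsilon/2$ gives
\[
L_n(C,\epsilon,\varphi)\le\frac1c\sup_{0\le t\le D}\frac{K_n(t+\epsilon)}{K_n(t+\epsilon/2)}.
\]
Each interval $[t+\epsilon/2,t+\epsilon]$ contains one of finitely many intervals $[j\epsilon/4,(j+1)\epsilon/4]$ with $j\ge1$. By monotonicity of $K$ and \eqref{eq:K}, the supremum tends to $0$. This proves (1).

Every instance is at distance at least $r_0(z)$ from $z$. So \eqref{eq:denominator} also gives
\[
\sup_{z\in C}\frac{w_{(1)}(z)}{M_\varphi(z)}\le\frac{Q_n(D,r)}{cn}.
\]
The level sets are cut out by balls, so $\log T=O(\log n)$ by (F4). Now (3) follows from \eqref{eq:split2}. For (2), take $\varphi\equiv1$ and $J=a\lceil\log n\rceil$ in \eqref{eq:split1}, and let $n\to\infty$ and then $a\to\infty$.
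\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kern}]
Part (i) follows from Lemma \ref{lem:kern} and Theorem \ref{thm:main}(a). In part (ii), Theorem \ref{thm:main}(a) gives $(L_1)$ and $(R_1)$ for every compactly supported $\mu$.

First let $\mu$ be uniform on the two points $t$ and $t+r$, so that $0\in\Omega$. If they occur $N_1$ and $N_2$ times in the sample, then
\[
\Lambda_{r/2}(0)=\frac{N_2K_n(t+r)}{N_1K_n(t)+N_2K_n(t+r)}.
\]
Since $N_1/N_2\to1$ in probability, $(L_1)$ implies \eqref{eq:K}.

Next suppose that for some $D$, the sequence $Q_n(D,r)/n$ is unbounded for every $r>0$. Choose $t_j\in[0,D]$ and integers $n_j$, with $n_1\ge4$ and $n_{j+1}\ge2n_j$, such that
\[
K_{n_j}(t_j)\ge n_jK_{n_j}(t_j+2^{-j}).
\]
Let $\mu$ put mass $1/n_j$ at $2^{-j}$ for each $j\ge1$, and the remaining mass at $1$. Its support is compact and contains three collinear points, so $\Omega=\R^d$.

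In a sample of size $n_j$, consider the event that exactly one instance equals $2^{-j}$ and all the others are at least $2^{-j+1}$. Since $\sum_{l\ge j}1/n_l\le2/n_j$, this event has probability at least $(1-2/n_j)^{n_j-1}\ge1/16$. Seen from $z_j=2^{-j}-t_j$, the single instance is at distance $t_j$, and the others are at distance at least $t_j+2^{-j}$. The single instance therefore has weight at least $\frac12$ at $z_j$. By (F2), $R_{n_j}([-D,1],1)\ge\frac12$ on this event, which contradicts $(R_1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logconcave}]
Write $K=K(0)e^{-\psi}$. Then $\psi$ is convex and non-decreasing with $\psi(0)=0$. Since it is not constant, $\psi(u)\ge c_0u$ for some $c_0>0$ and all large $u$. Condition 3 says that $h_n\to0$ and $\psi(t/h_n)=O(\log n)$ for every $t>0$. The implication $1\Rightarrow2$ is immediate.

$2\Rightarrow3$. Apply Corollary \ref{cor:kern}(ii). If $h_n\ge h>0$ along a subsequence, then the ratio in \eqref{eq:K} is at least $K((t+r)/h)/K(0)>0$ along it. So $h_n\to0$. Telescoping over steps of length $r$ gives
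\[
\psi(D/h_n)\le\lceil D/r\rceil\log Q_n(D,r)=O(\log n).
\]

$3\Rightarrow1$. By convexity, $\psi((t+r)/h_n)-\psi(t/h_n)\ge\psi(r/h_n)\to\infty$, which is \eqref{eq:K}. For $r\le1$, convexity also gives
\[
\log Q_n(D,r)=\psi((D+r)/h_n)-\psi(D/h_n)\le r\,\psi((D+1)/h_n).
\]
So for a small enough fixed $r$ we have $Q_n(D,r)\le n^{1/4}$ for all large $n$. By Lemma \ref{lem:kern}, $(L_\varphi)$ and $(R_\varphi)$ hold for all $\mu$ and $\varphi$.

Finally, $c_0/h_n\le\psi(1/h_n)=O(\log n)$ for large $n$, so $nh_n^d\to\infty$. The kernel is positive, non-increasing and decays at least exponentially, so $W$ is consistent for every distribution by (F5). Theorem \ref{thm:main}(b) now applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

We use the notation of Definition \ref{def:wrapper}, and all limits of random variables are in probability. By assumption, $e(f)\to0$. Let $\nu_s(B)=\int_{B\cap\mu^s}|m|\,d\mu$, and let $\Sigma_s\subset\Sigma$ be the support of $\nu_s$. By separability $\nu_s(\X\setminus\Sigma_s)=0$, so $\mu$-almost every point of $\mu^s$ lies in $\Sigma_s$.

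Let $\mathcal E$ be the event that each of the at most $2\ell^2$ averages in step 2 is within $\lambda$ of its mean given $S_1$, and that $|\hat A-A|\le\lambda$ for $f$ and for every $f_\tau$. By Hoeffding's inequality each of these requirements fails with probability at most $2\ell^{-5}$. So $\mathcal E$ holds with high probability.

\begin{lem}\label{lem:distance}
On $\mathcal E$ we have $u_{-s}\ge b_s$ everywhere, for both signs $s$. For each fixed $x\in\Sigma_s$ we have $u_s(x)\to0$.
\end{lem}

\begin{proof}
Write $B=B(c,r)$. The mean of the average for $(c,r,s)$ is
\begin{equation}\label{eq:mean}
\nu_s(B\cap\{f=s\})-\nu_{-s}(B\cap\{f=s\}).
\end{equation}
On $\mathcal E$, a certified triple has positive mean, so $B$ contains some $x'\in\mu^s$. Then $\rho(z,c)+r\ge\rho(z,x')\ge b_{-s}(z)$ for all $z$. Thus $u_s\ge b_{-s}$, which is the first claim with the signs exchanged.

Since $e(f)=\nu_s(f\ne s)+\nu_{-s}(f=s)$, the mean \eqref{eq:mean} is at least $\nu_s(B)-e(f)$. Fix $x\in\Sigma_s$ and $r=1/j$. With high probability some instance $c$ of $S_1$ lies in $B(x,r/2)$, the event $\mathcal E$ holds, and $\nu_s(B(x,r/2))-e(f)>2\lambda$. Since $B(c,r)\supset B(x,r/2)$, the triple $(c,r,s)$ is then certified, and $u_s(x)\le3r/2$.
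\end{proof}

\begin{lem}\label{lem:tau}
We have $\hat\tau\to0$ and $e(f_{\hat\tau})\to0$.
\end{lem}

\begin{proof}
Fix $\tau=1/j$. If $x\in\mu^s$ and $f_\tau(x)\ne s$, then either $f(x)\ne s$ or $u_s(x)>\tau$. Hence
\[
e(f_\tau)\le e(f)+\sum_s\mu\{x\in\mu^s:u_s(x)>\tau\}.
\]
The expectation of the sum tends to $0$ by Lemma \ref{lem:distance}, Fubini's theorem and dominated convergence. So $e(f_\tau)\to0$. On $\mathcal E$ we have $\hat A(f_\tau)\ge\hat A(f)-e(f_\tau)-2\lambda$, so $\hat\tau\le\tau$ with high probability. This proves the first claim. The second follows because $e(f_{\hat\tau})\le e(f)+\hat\tau+2\lambda$ on $\mathcal E$.
\end{proof}

Call $x\in\mu^s$ \textbf{$\kappa$-guarded} if there are a non-empty finite set $F\subset\Sigma_s$ and $\gamma>0$ such that
\[
\rho(z,F)+\gamma\le b_s(z)\qquad\text{for all }z\in V_x^\kappa.
\]

\begin{lem}\label{lem:guard}
For $\kappa<1$, $\mu$-almost every $x\in\mu^s$ with $b_s(x)>0$ is $\kappa$-guarded. If $\X$ is $\R^d$ with a norm and $\mu$ has a density, the same holds for $\kappa=1$.
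\end{lem}

\begin{proof}
We may assume that $x\in\Sigma_s$. If $b_s\equiv\infty$, take $F=\{x\}$ and $\gamma=1$. Otherwise, for $\kappa<1$, take $F=\{x\}$ and $\gamma=(1-\kappa)b_s(x)/2$, and use Lemma \ref{lem:basic}(4).

For $\kappa=1$ we may also assume that $x$ is a Lebesgue density point of $\Sigma_s$. A ball $B(y,r/4)$ with $y\in B(x,r)$ fills a fraction $8^{-d}$ of $B(x,2r)$. So for a small enough $r\le b_s(x)/4$, every such ball meets $\Sigma_s$. Starting from a finite $r/4$-net of $B(x,r)$, we obtain a finite $F\subset\Sigma_s$ with $\rho(y,F)\le r/2$ for all $y\in B(x,r)$.

Let $z\in V_x^1$. If $\rho(x,z)\le r$, then $\rho(z,F)\le r/2$ and $b_s(z)\ge3r$. Otherwise, let $y$ be the point at distance $r$ from $x$ on the segment from $x$ to $z$. Then
\[
\rho(z,F)\le\rho(z,y)+r/2=\rho(z,x)-r/2<b_s(z)-r/2.
\]
In both cases $\gamma=r/2$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
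Let $\kappa<1$, or let $\kappa=1$ under the density assumption. Suppose that $x\in\mu^s$ is $\kappa$-guarded by $F$ and $\gamma$. By Lemmas \ref{lem:distance} and \ref{lem:tau}, with high probability $\mathcal E$ holds and $\max_Fu_s+\hat\tau<\gamma$. The function $u_s$ is then finite and $1$-Lipschitz, so for all $z\in V_x^\kappa$,
\[
u_s(z)+\hat\tau<\rho(z,F)+\gamma\le b_s(z)\le u_{-s}(z).
\]
Hence $f_{\hat\tau}=s$ on $V_x^\kappa$, and $\Pr[x\in\Bad_\kappa(f_{\hat\tau})]\to0$.

By Lemma \ref{lem:guard}, Fubini's theorem and dominated convergence, the measure of the set of $x\in\Bad_\kappa(f_{\hat\tau})\cap\mu^s$ with $b_s(x)>0$ tends to $0$. The remaining points of $\Bad_\kappa(f_{\hat\tau})$ lie in $\Err(f_{\hat\tau})$ by Lemma \ref{lem:basic}(3). The measure of that set tends to $0$ by Lemma \ref{lem:tau} and Lemma \ref{lem:basic}(2). Lemma \ref{lem:basic}(1) now gives $A_\kappa(f_{\hat\tau})\to A^*$.
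\end{proof}

\subsection{Proof of Theorem \ref{thm:kappa}}

We construct a random distribution on which astuteness above $\frac12$ would require predicting a smooth function exactly at unseen arguments. Let $a_0,a_1,\dots$ be independent and uniform on $[0,1]$. For $\theta\in[0,\pi]$ put
\[
H(\theta)=1+\sum_{j\ge0}a_j10^{-j-1}\cos(j\theta),\qquad\omega(\theta)=(\cos\theta,\sin\theta).
\]
Then $H>0$ and $H+H''\ge1-\sum_jj^210^{-j-1}>0$. With probability $\frac12$, the distribution produces the origin with label $+1$. Otherwise it produces $x(\theta)=2H(\theta)\omega(\theta)$ with label $-1$, where $\theta$ is uniform on $[0,\pi]$. Expanding squared distances gives
\[
V_0^1=\{z:\langle z,\omega(\theta)\rangle<H(\theta)\text{ for all }\theta\},\qquad
V_{x(\theta)}^1=\{z:\langle z,\omega(\theta)\rangle>H(\theta)\}.
\]

We claim that the supremum of $\langle\cdot,\omega(\theta)\rangle$ over the open set $V_0^1$ is exactly $H(\theta)$. Let $q=H(\theta)\omega(\theta)+H'(\theta)\omega'(\theta)$. Then $\langle q,\omega(\theta)\rangle=H(\theta)$, and for all $\vartheta\in[0,\pi]$,
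\[
H(\vartheta)-\langle q,\omega(\vartheta)\rangle=\int_\theta^\vartheta(H+H'')(t)\sin(\vartheta-t)\,dt\ge0.
\]
So $tq\in V_0^1$ for $0\le t<1$, which proves the claim.

For a classifier $f$, let $H_f(\theta)=\sup\{\langle z,\omega(\theta)\rangle:z\in\mathbb Q^2,\ f(z)=+1\}$. If $f=+1$ on $V_0^1$ and $f=-1$ on $V_{x(\theta)}^1$, then $H_f(\theta)=H(\theta)$. If $f$ is not identically $+1$ on $V_0^1$, then $A_1(f)\le\frac12$. In all cases
\begin{equation}\label{eq:predict}
A_1(f)\le\tfrac12+\tfrac12\Pr_\theta[H_f(\theta)=H(\theta)].
\end{equation}

Condition on the sample labels, on the angles $\theta_1,\dots,\theta_k$ of the negative examples, on a fresh angle $\theta_0$, and on any internal randomness of the learner. These are independent of $(a_j)$, and the angles are almost surely distinct. The matrix $(\cos(j\theta_i))_{0\le i,j\le k}$ is then invertible, because $\cos(j\theta)$ is a polynomial of degree $j$ in $\cos\theta$. Conditioning further on $(a_j)_{j>k}$ shows that $(H(\theta_0),\dots,H(\theta_k))$ has a Lebesgue density.

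On the other hand, $H_{f_n}(\theta_0)$ is a measurable function of $H(\theta_1),\dots,H(\theta_k)$. So $H_{f_n}(\theta_0)=H(\theta_0)$ has probability zero. By Fubini's theorem, for almost every sequence $(a_j)$ and for every $n$, the probability in \eqref{eq:predict} with $f=f_n$ is zero almost surely. Any such sequence gives the required distribution. \qed

\end{document}
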